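# Smoothing by training: When the calibration of a predictive model can be measured

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration error of a fixed classifier cannot be measured from a finite sample without regularity of its calibration curve, and this regularity cannot be checked. Classifiers in use, however, are trained on random data. We show that this changes the answer, even when labels depend on inputs in an arbitrary measurable way.

For inputs with a bounded density, we characterize the learning algorithms with piecewise analytic outputs whose calibration error can be estimated uniformly. They are exactly those with no *reproducible feature*: no fixed nonconstant function of the input can be read off the prediction with positive probability. Fully connected networks trained by stochastic gradient descent qualify when the input dimension $D$ is at least the number of classes $K$. For regular likelihood fits on $m$ examples, with $n$ validation examples, we also find the minimax rates. With $d=K-1$ and $s=(D-d)/2$, they are $(n/m^{d/2})^{-s/(2s+d)}$ for estimating the calibration curve and $(n/m^{d/4})^{-2s/(4s+d)}$ for detecting mis-calibration above the fitting error. The model is not modified, and no noise is added.

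## 1 Introduction

Decisions based on a probabilistic classifier $f$ require its probabilities to be accurate. For an input $X$ and a one-hot label $Y$, the classifier is *calibrated* if $\mathbb E[Y\mid f(X)]=f(X)$. The usual measure of failure is the expected calibration error (ECE), computed by binning the predictions on a validation set.

Existing theory gives limited support to this practice. Lee, Huang, Hassani and Dobriban (2023) prove that no test can detect even a constant ECE if the calibration curve is only known to be continuous. For $s$-Hölder curves, their test T-Cal attains the optimal rate $n^{-2s/(4s+K-1)}$. They also ask why the Hölder condition should hold for neural networks. Their tentative argument needs deterministic labels and Lipschitz class regions, and they point out that the latter condition is essentially unverifiable. Later work has mostly assumed regularity, replaced the ECE by a weaker measure, or added noise to the predictions.

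The impossibility proof chooses the labels *after* the classifier, so that their oscillations align with its level sets. In practice, the distribution comes first. The level sets then depend on the training sample and on the random seed. We ask when this alone makes calibration measurable, and how many validation examples are then needed.

Our results are as follows.

- We give a necessary and sufficient condition on a learning algorithm for its calibration error to be uniformly estimable (Theorem 1). The algorithm need not be parametric. Whenever any estimator succeeds, ordinary binning does.

- We verify the condition for fully connected networks trained end to end by stochastic gradient descent (SGD), including ReLU networks, when $D\ge K$ (Corollary 2).

- For regular likelihood fits, possibly nonlinear and misspecified, we prove that training produces $s=(D-K+1)/2$ degrees of smoothness below the scale $m^{-1/2}$. This yields an estimator, a test, and a simultaneous comparison of all post-hoc recalibrations (Theorem 3 and Remark 3).

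- We prove matching lower bounds in both sample sizes, for every regular model (Theorem 4).

- The proofs have three main ingredients:
  1. A Markov chain moves along the level sets of independently trained models. It acquires a density in $D$ steps unless the models have a reproducible feature.
  2. A fitted parameter is spread out at scale $m^{-1/2}$, however rough the labels are.
  3. Ingster's method is adapted to a classifier that itself depends on the unknown alternative.

Two conclusions are relevant for practice.

- **Measurability of calibration is a property of the training procedure.** It requires no smoothness of the labels.
- **The training size sets the resolution.** A regular binary fit needs $n\gg m^{1/2}$ validation examples for its calibration curve, and $n\gg m^{1/4}$ for detecting mis-calibration. If a fixed fraction of the data is held out, the full curve is uniformly estimable only for $K=2$. The detection rate then tends to zero only for $K\le4$.

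### 1.1 Related Works

**Measuring calibration.** Gupta et al. (2020) and Lee et al. (2023) prove impossibility results for continuous predictors. Sun et al. (2024) construct confidence intervals for the ECE under smoothness. Błasiok et al. (2023) and Chatterjee and Barber (2026) study alternative measures that can be estimated.

**Smoothing by noise.** Closest to our motivation, Chidambaram et al. (2024) suggest that noise in the data and in training explains why the ECE behaves well in practice. They analyze a model in which fresh noise is added to the logits. Ciosek et al. (2026) also perturb the outputs, and obtain certificates for the perturbed classifier. We study the unperturbed classifier, uniformly over label distributions.

**Projections and averaging.** Smoothing under almost every projection goes back to Marstrand (1954), Kaufman (1968) and Falconer (1982). Peres and Schlag (2000) treat nonlinear families. Our Lemma 7 is an estimate of their type, with the classical exponent; we need its sharp dependence on the size of the parameter ball. Lemma 5 is related to velocity averaging (Golse et al., 1988). Obtaining a density by iterating averages along submanifolds, under a Lie bracket condition, is an idea from Christ et al. (1999). In our setting the averaging law is supplied by an arbitrary learner, and may be singular.

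**Training and testing.** Crăciun and Ghoshdastidar (2025) show that SGD updates are non-singular for almost every step size. We use this fact in Corollary 2. Our test statistic is a standard kernel U-statistic (Zheng, 1996; Widmann et al., 2019), and our testing lower bound builds on Ingster (1987).

### 1.2 Notations

We write $\lambda$ for Lebesgue measure, $e_1,\dots,e_K$ for the standard basis, and $\Delta_d$ for the probability simplex in $\mathbb R^K$, where $d=K-1$. Vector norms are $|\cdot|_p$, with $|\cdot|=|\cdot|_2$. Function norms $\|\cdot\|_p$ refer to Lebesgue measure and sum over coordinates. Analytic means real analytic, and submanifolds are embedded. Constants $c,C>0$ may change between lines, but never depend on $m$, $n$, or the particular distribution in the class.

## 2 Definitions and Setup

Inputs lie in $\mathcal X=[0,1]^D$ and labels in $\{e_1,\dots,e_K\}$. For $B\ge1$, let $\mathcal P_B$ contain all distributions of $(X,Y)$ under which $X$ has a density bounded by $B$. The conditional law of $Y$ is unrestricted. Under the reference distribution $P_0$, the input and label are independent and uniform.

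**Learners.** A *predictor* is a continuous map $f:\mathcal X\to\Delta_d$ that is analytic on an open set of full measure. This includes networks with ReLU or analytic activations. A *learner* is a Borel map from $m$ training examples and an independent seed to a predictor $\hat f$.

The training examples and the validation examples $(X_i,Y_i)_{i\le n}$ are i.i.d. from $P$. We put $Z_i=\hat f(X_i)$. The symbols $\mathbb P_P$ and $\mathbb E_P$ cover both samples and the seed.

**Expected Calibration Error.** For a fixed $f$ and $Z=f(X)$, define
$$
\operatorname{reg}_f(z)=\mathbb E[Y\mid Z=z],\qquad 
\mathrm{ECE}_p(f)=\big(\mathbb E|\operatorname{reg}_f(Z)-Z|_p^p\big)^{1/p}.
$$
The loss of an estimate $\hat r$ of the calibration curve $\operatorname{reg}_f$ is
$$
\mathcal L(\hat r)=\int|\hat r(z)-\operatorname{reg}_f(z)|_1\,dP_Z(z).
$$

**Goal.** We evaluate these quantities at the realized predictor $f=\hat f$, and seek guarantees that are uniform over $P$. Since $P$ is fixed before training, the guarantees do not cover a distribution chosen after inspecting the trained model.

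## 3 Which Learners Can Be Assessed

### 3.1 A Characterization

**Definition (Reproducible feature).** A nonconstant analytic function $u$ on an open ball $O\subset\mathcal X$ is a *reproducible feature* of a learner if, with positive probability under $P_0$,
$$
\hat f(x)=\hat f(x')\ \Longrightarrow\ u(x)=u(x')\qquad\text{for all }x,x'\in O. \tag{1}
$$

Every training law arising from $\mathcal P_B$ is absolutely continuous with respect to $P_0^m$. Thus it is equivalent to require positive probability under some $P\in\mathcal P_B$.

Partition $\Delta_d$ into $O(h^{-d})$ bins of diameter at most $h$. For a bin $b$, let $\hat p_b$ be its empirical frequency, and let $\bar Y_b,\bar Z_b$ be its average label and prediction. The usual binned estimators are
$$
\hat r_h(z)=\bar Y_b\quad(z\in b),\qquad 
\widehat{\mathrm{ECE}}_{p,h}=\Big(\sum_b\hat p_b|\bar Y_b-\bar Z_b|_p^p\Big)^{1/p}.
$$
Empty bins receive arbitrary values in $\Delta_d$.

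**Theorem 1 (Characterization).** *Fix a learner, its training size $m$, and $B\ge1$. The following are equivalent.*

1. **No reproducible feature.** *The learner has no reproducible feature.*
2. **Binning succeeds.** *For every $1\le p<\infty$, and every $h=h_n\to0$ with $nh_n^d\to\infty$,*
$$
\sup_{P\in\mathcal P_B}\mathbb E_P\Big[\mathcal L(\hat r_h)+\big|\widehat{\mathrm{ECE}}_{p,h}-\mathrm{ECE}_p(\hat f)\big|\Big]\to0 .
$$
3. **Some estimator succeeds.** *There are estimators $\hat E_n$, which may use both samples and the seed, such that*
$$
\sup_{P\in\mathcal P_B}\mathbb E_P|\hat E_n-\mathrm{ECE}_2(\hat f)|\to0 .
$$

The proof is in Appendix A.1.

A learner that always returns the same predictor, with derivative not almost everywhere zero, has a reproducible feature. This is the situation in the impossibility result of Lee et al. (2023). The feature survives temperature scaling of that predictor.

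In contrast, consider a binary classifier with a nonconstant linear logit. It has no reproducible feature exactly when the line spanned by its weight vector has an atomless law. The weights need not have a density.

### 3.2 Neural Networks

**Corollary 2 (Networks trained by SGD).** *Let $D\ge K$. Consider predictors $f_\theta(x)=F_\vartheta(Ax+b)$, with $\theta=(A,b,\vartheta)$, that are jointly continuous in $(\theta,x)$. If the learned parameter has a density under $P_0$, then the statements of Theorem 1 hold.*

*In particular, they hold for fully connected softmax networks with ReLU or analytic activations, trained on cross-entropy by any fixed number of SGD steps from an initialization with a density, for almost every step size.*

See Appendix A.2 for the proof. There is no restriction on width, depth, or the number of steps, and training need not converge.

The dimension condition cannot be dropped. When $D<K$, a predictor can be locally injective. If this happens with positive probability, an input coordinate is a reproducible feature.

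## 4 Optimal Rates for Likelihood-Based Training

Theorem 1 gives no rate. We now determine the dependence on both sample sizes for smooth parametric models. From here on, $D\ge K$ and $s=(D-d)/2$.

### 4.1 Regular Fits

Let $g_\theta(x)\in\mathbb R^d$ be analytic in $(\theta,x)\in\mathbb R^N\times\mathbb R^D$. Put $f_\theta=\operatorname{sm}\circ g_\theta$, where $\operatorname{sm}(t)\propto(e^{t_1},\dots,e^{t_d},1)$. We call $\theta$ *regular* if the following hold.

- **(R1)** The Jacobian $D_xg_\theta(x)$ has rank $d$ for every $x\in\mathcal X$.
- **(R2)** $\nabla_\theta\{\xi^\top D_xg_\theta(x)v\}\ne0$ for all $x\in\mathcal X$ and all nonzero $\xi\in\mathbb R^d$, $v\in\mathbb R^D$.
- **(R3)** No derivative of $g_\theta$ in a nonzero parameter direction vanishes on all of $\mathcal X$.

These are open conditions, and they do not involve $P$. For multinomial logistic regression, $g_\theta(x)=Ax+b$, they say that $A$ has rank $d$. For a network with a dense first layer, (R1) implies (R2), as one sees by varying $(A,b)$ with $Ax+b$ fixed. Condition (R3) is nonsingularity of the Fisher information.

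Let $\hat L(\theta)$ be the average training cross-entropy plus a fixed smooth penalty, which may be zero. Fix a compact set $\Theta$ of regular parameters and $\kappa>0$. For a learner with output $\hat\theta$, define
$$
\mathcal G=\big\{\hat\theta\in\Theta,\ \ \nabla\hat L(\hat\theta)=0,\ \ \text{all singular values of }\nabla^2\hat L(\hat\theta)\text{ are at least }\kappa\big\}.
$$
This event is observable. We do not require a global optimum or a correctly specified model. Let $\mathcal P_B^+$ contain the members of $\mathcal P_B$ under which each class has probability at least $1/B$.

### 4.2 An Estimator and a Test

Write $S_i=g_{\hat\theta}(X_i)$. Given $\hat\theta$, let $q_k$ be the density of the measure $P(g_{\hat\theta}(X)\in\cdot\,,\,Y=e_k)$. Put $q=(q_1,\dots,q_K)$ and $\bar q=\sum_kq_k$. Then $\operatorname{reg}_{\hat f}\circ\operatorname{sm}=q/\bar q$.

Let $W_\omega(t)=(2\pi)^{-d}\int_{|\xi|\le\omega}e^{i\xi^\top t}d\xi$. Define $\hat q$ as the coordinatewise positive part of
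$$
\frac1n\sum_{i=1}^nY_iW_\omega(t-S_i),
$$
restricted to a fixed ball containing $g_\theta(\mathcal X)$ for all $\theta\in\Theta$. Normalizing $\hat q$ to sum to one gives an estimate $\hat r$, which we set to $e_1$ where $\hat q=0$. For testing, we use
$$
T=\frac1{n(n-1)}\sum_{i\ne j}W_\omega(S_i-S_j)\,(Y_i-Z_i)^\top(Y_j-Z_j).
$$

A *test* $\phi\in\{0,1\}$ is a function of the parameter and of $(Z_i,Y_i)_{i\le n}$. It has *level $\alpha$ at tolerance $\tau$* if it rejects with probability at most $\alpha$ for every fixed $\theta\in\Theta$ and $P\in\mathcal P_B$ with $\mathrm{ECE}_2(f_\theta)\le\tau$. Tolerance zero corresponds to the null of perfect calibration. Our rates are
$$
\delta=\Big(\frac{n}{m^{d/2}}\Big)^{-s/(2s+d)},\qquad 
\varepsilon=\Big(\frac{n}{m^{d/4}}\Big)^{-2s/(4s+d)}.
$$

**Theorem 3 (Smoothness from training).** *Fix $\alpha,\beta\in(0,1)$ and $c_0\ge0$. There are $C,C',m_0$, depending only on these numbers, the model, the penalty, and $(\Theta,\kappa,B)$, such that the following hold for every learner, $m\ge m_0$ and $P\in\mathcal P_B^+$.*

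1. **Smoothness.** *There is a training event $\mathcal G'\subset\mathcal G$ with $\mathbb P_P(\mathcal G\setminus\mathcal G')\le\beta$ such that, for all $\omega>0$,*
$$
\mathbb E_P\big[1_{\mathcal G'}\|q-W_\omega*q\|_2^2\big]\le C(\sqrt m/\omega)^{2s}.
$$
2. **Estimation.** *If $n\ge m^{d/2}$ and $\omega=\sqrt m\,\delta^{-1/s}$, then*
$$
\mathbb P_P\big(\mathcal G,\ \|\hat q-q\|_1+\mathcal L(\hat r)>C\delta\big)\le\beta .
$$
3. **Detection.** *If $n\ge m^{d/4}$ and $\omega=\sqrt m\,\varepsilon^{-1/s}$, then $\phi=1\{T\ge C'\varepsilon^2\}$ has level $\alpha$ at tolerance $c_0\varepsilon$, and*
$$
\mathbb P_P\big(\mathcal G,\ \mathrm{ECE}_1(\hat f)\ge C\varepsilon,\ \phi=0\big)\le\beta .
$$

See Appendix A.3 for the proof. The detection rate is that of T-Cal with an effective sample size $n/m^{d/4}$. Here the exponent $s$ is derived from the input dimension.

**Remark 1 (Hölder continuity).** Summing part 1 over dyadic $\omega$ shows that, almost surely on $\mathcal G'$, $q$ lies in the Sobolev space $H^{s'}$ for every $s'<s$. Suppose $D>2d$. By Sobolev embedding, the calibration curve is then locally Hölder of every order below $D/2-d$, wherever $\bar q>0$.

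**Remark 2 (Class-wise calibration).** The proofs of parts 1 and 2 also apply to any lower-dimensional analytic summary of the fitted model that satisfies (R1) and (R2), with its dimension in place of $d$. For a single class probability in multinomial logistic regression, $n\gg\sqrt m$ is therefore enough.

**Remark 3 (Comparing recalibration methods).** Let $R$ be any Borel map from logits to $\Delta_d$. By duality,
$$
\mathrm{ECE}_1(R\circ g_{\hat\theta})=\sup_{w:\Delta_d\to[-1,1]^K}\ \sum_k\int w(R(t))^\top(e_k-R(t))\,q_k(t)\,dt .
$$
Replacing $q$ by $\hat q$ changes this by at most $2\|\hat q-q\|_1$. One validation set therefore estimates the ECE of *all* post-hoc recalibrations to within $2C\delta$. This includes recalibrations fitted on that same set.

## 5 Lower Bounds

Both rates are optimal in every regular model.

**Theorem 4 (Lower bounds for trained predictors).** *Let $\theta_0$ be regular and let the penalty be zero. There are a closed ball $\Theta$ of regular parameters centered at $\theta_0$ and constants $\kappa,B$ with the following property. Let $\hat\theta$ minimize $\hat L$ over $\Theta$. For every $\beta\in(0,1)$, there are $c,c_0,m_0>0$ such that, for all $m\ge m_0$ and $n\ge1$:*

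1. **Estimation.** *For every $\hat r$ based on $\hat\theta$ and $(X_i,Y_i)_{i\le n}$, some $P\in\mathcal P_B^+$ satisfies*
$$
\mathbb P_P\big(\mathcal G,\ \mathcal L(\hat r)\ge c(\delta\wedge1)\big)\ge1-\beta .
$$
2. **Detection.** *For every test $\phi$ with level $\alpha$ at tolerance $c_0m^{-1/2}$, some $P\in\mathcal P_B^+$ satisfies*
$$
\mathbb P_P\big(\mathcal G,\ \mathrm{ECE}_1(\hat f)\ge c(\varepsilon\wedge1),\ \phi=0\big)\ge1-\alpha-\beta .
$$
*If $n\le cm$, this also holds for tests with level $\alpha$ at tolerance zero.*

The proof is in Appendix A.4. For logistic regression, convexity makes $\hat\theta$ the usual maximum likelihood estimator on $\mathcal G$.

The tolerance $m^{-1/2}$ is the order of the fitting error in a correctly specified model. The two detection bounds match whenever $\varepsilon\ge m^{-1/2}$, which includes every $n\le m^{1+d/4}$.

## 6 Conclusion

We characterized the learners whose calibration can be measured without assumptions on the labels, and found optimal rates for regular likelihood fits.

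Several questions remain. Corollary 2 gives no explicit rate for overparametrized networks, and the constants in Theorem 3 depend on the model and its dimension. Our lower bounds concern the calibration curve and detection; the scalar ECE may be estimable faster than the curve. It would also be useful to extend Theorem 1 to singular input distributions.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Overview of the proof.** Without a reproducible feature, we show that no rapidly oscillating function can stay correlated with a function of the trained predictor. This makes the binning bias vanish uniformly. With a reproducible feature, we hide oscillations along that feature.

Let $\Pi_f$ be conditional expectation given $f$ in $L^2(\mathcal X,\lambda)$. Write $\mathbb E_0=\mathbb E_{P_0}$.

**Lemma 5.** *Suppose the learner has no reproducible feature. If the functions $\nu_j$ are uniformly bounded and tend weakly to zero in $L^2$, then $\mathbb E_0\|\Pi_{\hat f}\nu_j\|_2^2\to0$.*

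*Proof.* All probabilities concerning predictors refer to $P_0$.

*Step 1: A Markov chain.* Call a closed dyadic cube $Q$ *good* for $f$ if $f$ is analytic with constant rank $r$ near $Q$, and there is a set $I$ of $r$ output coordinates such that:

- some $r\times r$ minor of $Df_I$ vanishes nowhere on $Q$;
- $f$ is a function of $f_I$ on $Q$.

This is a Borel property of $f$. By analyticity and the constant rank theorem, the interiors of the maximal good cubes partition $\mathcal X$ up to a null set.

Let $\mathsf T_f$ be conditional expectation given $f$ and the maximal good cube. Then $\Pi_f\le\mathsf T_f$ as orthogonal projections. As a Markov kernel, $\mathsf T_f$ moves $x\in Q^\circ$ to a random point of the *leaf*
$$
\{x'\in Q^\circ:f(x')=f(x)\}.
$$
The leaf is an analytic manifold with tangent spaces $\ker Df$. By the coarea formula, the new point has a density with respect to its volume. The kernel preserves $\lambda$. Put $\mathsf T=\mathbb E_0\mathsf T_{\hat f}$.

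*Step 2: Almost no point is trapped.* Call $x$ *trapped* if there are a dyadic cube $Q$ with $x\in Q^\circ$ and an analytic submanifold $M\ni x$ with $\dim M<D$ such that, with positive probability,
$$
Q\text{ is good for }\hat f,\quad\text{and}\quad\ker D\hat f(x')\subset T_{x'}M\ \text{ for all }x'\in M\text{ near }x. \tag{2}
$$
We show that trapped points form a null set.

Fix a cube $Q$ that is good with positive probability. Let $f_1,\dots,f_D$ be independent copies of $\hat f$ conditioned on $Q$ being good. The nonvanishing minor gives an analytic frame for $\ker Df_j$ on $Q^\circ$. Let $\mathfrak L_j$ be the Lie algebra generated by the first $j$ frames, and put
$$
l_j=\max_{x\in Q^\circ}\dim\mathfrak L_j(x),\qquad l_0=0.
$$
By analyticity, this maximum is attained on an open set of full measure.

Condition on $f_1,\dots,f_j$, and suppose $l_j<D$. Near a point attaining the maximum, $\mathfrak L_j$ defines an involutive distribution of constant rank. The analytic Frobenius theorem gives a nonconstant analytic function $u$, on a ball, that is annihilated by this distribution.

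If $l_{j+1}=l_j$, then $\ker Df_{j+1}$ lies in the distribution throughout the ball. By the constant rank theorem, $u$ is then a function of $f_{j+1}$ on some smaller ball with rational center and radius. There are countably many such balls, and $u$ was chosen without reference to $f_{j+1}$. By hypothesis, this event has probability zero. Thus $l_D=D$ almost surely.

By Fubini's theorem, for almost every $x\in Q^\circ$ we have $\mathfrak L_D(x)=\mathbb R^D$ almost surely. On the other hand, suppose (2) holds at $x$ with positive probability. Then, with positive probability, all $D$ frames are tangent to $M$ near $x$. Their brackets are tangent as well, so $\mathfrak L_D(x)\subset T_xM\ne\mathbb R^D$. Taking the union over $Q$ proves the claim.

Let $\mathcal N$ be a Borel null set containing the trapped points. Enlarge it to contain the null set of points that, with positive probability, are not interior to a maximal good cube.

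*Step 3: Each move gains a dimension.* Call a finite measure *$j$-thick* if it is a countable sum of measures, each absolutely continuous with respect to volume on an analytic submanifold of dimension at least $j$. We claim that
$$
j<D,\quad \mu\text{ is }j\text{-thick},\quad \mu(\mathcal N)=0
\ \Longrightarrow\ 
\mu\mathsf T_{\hat f}\text{ is }(j+1)\text{-thick a.s.} \tag{3}
$$

It suffices to treat a measure $\mu$ that is absolutely continuous on one manifold $M$. For almost every realization $f$, it is carried by the interiors of the maximal good cubes. Fix such a cube $Q$. Up to a set of zero volume in $M$, analyticity lets us cover $M\cap Q^\circ$ by countably many relatively open pieces $M'$, on each of which $f_I$ is a submersion onto a submanifold.

The image under $f_I$ of the part of $\mu$ on $M'$ is absolutely continuous on $f_I(M')$. Resampling along leaves therefore gives an absolutely continuous measure on
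$$
M''=Q^\circ\cap f_I^{-1}(f_I(M')).
$$
For $x\in M'$, the dimension of this manifold is
$$
\dim M''=\dim Df_I(x)(T_xM)+\dim\ker Df(x)=\dim\big(T_xM+\ker Df(x)\big).
$$
This is at least $\dim M$. Equality requires $\ker Df\subset TM$ throughout $M'$. If $\dim M<D$, each fixed $x\in M\setminus\mathcal N$ belongs to such a piece with probability zero. By Fubini's theorem, these pieces almost surely carry no $\mu$-mass. This proves (3).

*Step 4: Conclusion.* Now let $f_1,\dots,f_D$ be unconditioned independent copies of $\hat f$. Let $\mu_j$ be the law obtained by starting at $x$ and applying $\mathsf T_{f_1},\dots,\mathsf T_{f_j}$. Since the kernels preserve $\lambda$, we have $\mu_j(\mathcal N)=0$ for almost every $(x,f_1,\dots,f_j)$. The point mass $\mu_0$ is $0$-thick. By (3), $\mu_D$ is almost surely absolutely continuous.

Hence $\mathsf T^D$ has an integral kernel $k\in L^1(\mathcal X^2)$. Approximating $k$ by finite sums of products gives
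$$
\langle\nu_j,\mathsf T^D\nu_j\rangle=\iint k(x,x')\nu_j(x)\nu_j(x')\,dx\,dx'\to0 .
$$
The operator $\mathsf T$ is positive semidefinite. Hölder's inequality for its spectral measure yields
$$
\mathbb E_0\|\Pi_{\hat f}\nu_j\|_2^2\le\langle\nu_j,\mathsf T\nu_j\rangle\le\langle\nu_j,\mathsf T^D\nu_j\rangle^{1/D}\|\nu_j\|_2^{2-2/D}\to0.\qquad\square
$$

**Statement 1 implies statement 2.** Let $\Pi_f^h$ be conditional expectation given the bin of $f$. We first show that
$$
\sup_{0\le\nu\le B}\mathbb E_0\|(\Pi_{\hat f}-\Pi^h_{\hat f})\nu\|_2^2\to0\qquad\text{as }h\to0. \tag{4}
$$
Take any $h_j\to0$ and $0\le\nu_j\le B$. Passing to a subsequence, we may assume that $\nu_j$ has a weak limit $\nu$. Then
$$
\|(\Pi_f-\Pi_f^{h_j})\nu_j\|_2\le\|(\Pi_f-\Pi_f^{h_j})\nu\|_2+\|\Pi_f(\nu_j-\nu)\|_2 .
$$
The first term tends to zero for each $f$, because $\Pi_f\nu$ can be approximated by continuous functions of $f$. Dominated convergence and Lemma 5 give (4).

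For vectors $a,b$ with nonnegative entries, we have
$$
|a|_1\,\Big|\frac a{|a|_1}-\frac b{|b|_1}\Big|_1\le2|a-b|_1, \tag{5}
$$
where a zero vector may be normalized to any point of $\Delta_d$.

Let $\nu_k\le B$ be the density of $P(X\in\cdot\,,Y=e_k)$. Apply (5) with $a=(\Pi_f\nu_k)_k$ and $b=(\Pi_f^h\nu_k)_k$, and integrate over $\mathcal X$. The loss of the population binned curve is then at most
$$
2\sum_k\|(\Pi_f-\Pi_f^h)\nu_k\|_1 .
$$
Since $P^m\le(BK)^mP_0^m$, equation (4) shows that its expectation tends to zero uniformly over $\mathcal P_B$.

Given $\hat f$, the empirical table of bins and labels has expected $\ell_1$ error $O((nh^d)^{-1/2})$. A second use of (5) proves the claim for $\hat r_h$. Finally, $|\cdot|_p^p$ is bounded and Lipschitz on $[-1,1]^K$. Thus the error in the $p$-th power of the ECE is at most a constant times the sum of $h$, $\mathcal L(\hat r_h)$, and the table error. This proves statement 2.

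**Statement 2 implies statement 3.** Take $p=2$.

**Statement 3 implies statement 1.** Suppose (1) holds with probability $p_*>0$. The law of $u$ on $O$ is atomless. We can therefore split $O$ into $M$ cells $O_j$ of equal volume, each the preimage of an interval under $u$.

For $\eta\in\{\pm1\}^M$, put $\varphi_\eta=\sum_j\eta_j1_{O_j}$. Let $P_\eta$ have uniform inputs and
$$
\mathbb E[Y\mid X]=K^{-1}\{\mathbf 1+\varphi_\eta(X)(e_1-e_2)\}.
$$
Let $V_\eta(f)$ and $V_0(f)$ be the squared $\mathrm{ECE}_2$ under $P_\eta$ and $P_0$. Then
$$
V_\eta(f)-V_0(f)=\frac2{K^2}\|\Pi_f\varphi_\eta\|_2^2+\frac2K\langle [f]_2-[f]_1,\varphi_\eta\rangle .
$$

Draw $\eta$ uniformly, and then draw all $m+n$ examples from $P_\eta$. Let $O'$ be the union of the cells containing no input. Given the data and the seed, the signs of these cells remain independent and uniform.

On the event (1), the functions $\Pi_{\hat f}1_{O_j}$ have disjoint supports. Hence
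$$
\sum_{O_j\subset O'}\|\Pi_{\hat f}1_{O_j}\|_2^2=\|\Pi_{\hat f}1_{O'}\|_2^2\ge\lambda(O')^2 .
$$
Also, $\lambda(O\setminus O')\le(m+n)/M$. For large $M$, the posterior mean of $V_\eta(\hat f)$ therefore exceeds $V_0(\hat f)$ by at least $\lambda(O)^2/K^2$ on this event.

The mixture law of the data agrees with $P_0^{m+n}$ on the event that no cell contains two inputs. The complement has probability at most $(m+n)^2/M$. By Jensen's inequality, the risks of any estimator of the squared ECE under $P_0$ and under the mixture sum to at least
$$
\frac{\lambda(O)^2}{K^2}\Big(p_*-\frac{(m+n)^2}M\Big).
$$
Letting $M\to\infty$ gives a positive lower bound independent of $n$. Since $\mathrm{ECE}_2\le\sqrt2$, statement 3 fails. $\square$

### A.2 Proof of Corollary 2

Suppose $u$ is a reproducible feature. Wherever (1) holds and $f$ is analytic with locally constant rank, $\nabla u$ lies in the row space of $Df$. By Fubini's theorem, there is a point $x_0$ with $v=\nabla u(x_0)\ne0$ for which
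$$
E=\{\theta: Df_\theta(x_0)\text{ exists and its row space contains }v\}
$$
has positive Lebesgue measure.

For a rotation $R$, the map $(A,b)\mapsto(AR,\ b+Ax_0-ARx_0)$ preserves Lebesgue measure. It replaces $Df_\theta(x_0)$ by $Df_\theta(x_0)R$. The new parameter belongs to $E$ only if $Rv$ lies in the original row space, whose dimension is at most $d<D$. For a uniformly random rotation, this has probability zero. Integrating over $\theta$ gives $\lambda(E)=0$, a contradiction.

For SGD, we recall why updates are non-singular (Crăciun and Ghoshdastidar, 2025). Use the usual convention $\mathrm{ReLU}'(0)=0$. At every $\theta$, the update agrees with one of finitely many maps $\theta\mapsto\theta-\gamma\nabla L_j(\theta)$. Here $j$ indexes the minibatch and the activation pattern, and $L_j$ is analytic.

For fixed data and $\theta$, the determinant of $I-\gamma\nabla^2L_j(\theta)$ vanishes for finitely many $\gamma$. By Fubini's theorem, for almost every $\gamma$ and $P_0^m$-almost every training set, each of these maps is a local diffeomorphism almost everywhere. Each update therefore preserves absolute continuity. $\square$

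### A.3 Proof of Theorem 3

**Overview of the proof.** Put $\sigma=m^{-1/2}$. We show that $\hat\theta$ is spread over a bounded number of balls of radius $\sigma$. Averaging over one such ball suppresses the frequencies of $q$ above $1/\sigma$. The statistical claims then follow from bias and variance bounds.

**Lemma 6.** *For each $\beta>0$, there are $C,m_0$ with the following property. For $m\ge m_0$ and $P\in\mathcal P_B^+$, there is a training event $\mathcal G'\subset\mathcal G$ with $\mathbb P_P(\mathcal G\setminus\mathcal G')\le\beta$ such that the measure $\mathbb P_P(\hat\theta\in\cdot\,,\mathcal G')$:*

- *is carried by at most $C$ balls of radius $\sigma$ with centers in $\Theta$;*
- *has a density bounded by $C\sigma^{-N}$.*

*Proof. Support.* Let $L=\mathbb E_P\hat L$. On a fixed ball containing $\Theta$, each parameter derivative of the loss is bounded uniformly in the data. Sobolev embedding on this ball gives
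$$
\mathbb E_P\|\hat L-L\|_{C^2}^2\le C\sigma^2. \tag{6}
$$
Thus, for large $m$ and outside an event of probability $\beta/2$, the event $\mathcal G$ places $\hat\theta$ in the deterministic set
$$
\Theta_P=\{\theta\in\Theta:\ |\nabla L(\theta)|\le C\sigma,\ \ \text{all singular values of }\nabla^2L(\theta)\text{ are at least }\kappa/2\}.
$$
The third derivatives of $L$ are uniformly bounded. Hence any $\theta,\theta'\in\Theta_P$ within a small fixed distance satisfy
$$
\tfrac\kappa4|\theta-\theta'|\le|\nabla L(\theta)-\nabla L(\theta')|\le2C\sigma .
$$
Compactness of $\Theta$ proves the claim about the support.

*Density.* Fix $\theta_0\in\Theta$, and let $\psi_\theta(x,k)=-\nabla_\theta\log[f_\theta(x)]_k$. We first show that the vectors $\partial_{x_i}\psi_{\theta_0}(x,k)$ span $\mathbb R^N$.

If $a$ is orthogonal to all of them, then the directional derivative $\partial_a\log[f_{\theta_0}(x)]_k$ is a constant $b_k$. Differentiating $\sum_k[f_\theta]_k=1$ gives $\sum_kb_k[f_{\theta_0}]_k\equiv0$. By (R1), the range of $f_{\theta_0}$ contains a relatively open subset of $\Delta_d$, so all $b_k$ vanish. By (R3), $a=0$.

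We can therefore choose classes $k_j$ and input coordinates $i_j$, for $j\le N$, such that
$$
(x^1,\dots,x^N)\mapsto\det\big[\partial_{x_{i_j}}\psi_{\theta_0}(x^j,k_j)\big]_{j\le N}
$$
is a nonzero analytic function. Its absolute value is bounded below by a positive constant on a compact set $F\subset\mathcal X^N$ whose complement has volume at most $B^{-2N}/2$.

Divide the training sample into $\lfloor m/N\rfloor$ blocks of size $N$. Call a block *useful* if its labels are $k_1,\dots,k_N$ and its inputs lie in $F$. This has probability at least
$$
B^{-N}-B^N\cdot B^{-2N}/2=B^{-N}/2 .
$$
Conditionally on being useful, the inputs of a block have density at most $2B^{2N}$.

Consider the block score $\sum_j\psi_\theta(x^j,k_j)$ as a function of the $N$ selected input coordinates. We can cover $F$ by finitely many boxes on which this function is injective, with Jacobian bounded away from zero. This holds uniformly in the other coordinates and in $\theta$ in a neighborhood $U$ of $\theta_0$. Thus the score of a useful block has a density bounded by $C$, for each $\theta\in U$.

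Let $\mathcal E$ be the event that at least $cm$ blocks are useful. For small $c$ and large $m$, it has probability at least $1-e^{-cm}$. Given which blocks are useful, the blocks remain independent.

We now use a theorem of Bobkov and Chistyakov (2014): a sum of $r$ independent vectors in $\mathbb R^N$, with densities bounded by $A$, has density at most $A(e/r)^{N/2}$. It follows that, given $\mathcal E$, the vector $m\nabla\hat L(\theta)$ has density at most $Cm^{-N/2}$.

On $\mathcal G$, the inequality $|\hat\theta-\theta|\le t\le1$ implies $|m\nabla\hat L(\theta)|\le Cmt$. Therefore
$$
\mathbb P_P(\mathcal G,\ \mathcal E,\ |\hat\theta-\theta|\le t)\le C(mt)^Nm^{-N/2}=C(t/\sigma)^N\qquad(\theta\in U).
$$
This gives the density bound on $U$. Cover $\Theta$ by finitely many such neighborhoods, and intersect the corresponding events with the event used for the support. $\square$

**Lemma 7.** *For all sufficiently small $\sigma$, all $\theta_0\in\Theta$, $\omega\ge1/\sigma$ and $\nu\in L^2(\mathcal X)$,*
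$$
\int_{|\tau|\le1}\int_{|\xi|\ge\omega}\Big|\int e^{i\xi^\top g_{\theta_0+\sigma\tau}(x)}\nu(x)\,dx\Big|^2d\xi\,d\tau\le C(\sigma\omega)^{-2s}\|\nu\|_2^2 .
$$

*Proof.* By dyadic summation, it suffices to treat $\omega\le|\xi|\le2\omega$. By splitting $\nu$ into a bounded number of pieces, we may assume that it is supported on a cube $Q$ of small fixed size.

Choose smooth nonnegative cutoffs $\chi_1$ and $\chi_2$. They equal one on $\{|\tau|\le1\}$ and $\{1\le|\xi|\le2\}$, and are supported on $\{|\tau|\le2\}$ and $\{1/2\le|\xi|\le3\}$, respectively. The integral is bounded by the quadratic form with kernel
$$
k(x,x')=\iint\chi_1(\tau)\chi_2(\xi/\omega)\,e^{i\xi^\top\Delta_{\theta_0+\sigma\tau}}\,d\xi\,d\tau,\qquad \Delta_\theta=g_\theta(x)-g_\theta(x').
$$
Put $a=1+\sigma\omega|x-x'|$, $b=1+\omega|\Delta_{\theta_0}|$ and $j=D+1$.

The function $\theta\mapsto\xi^\top\Delta_\theta/(|\xi||x-x'|)$ is an average, along the segment from $x'$ to $x$, of the expression in (R2) with unit vectors. Its derivatives of each order are uniformly bounded. By (R2) and compactness, its gradient is bounded away from zero if $Q$ and $\sigma$ are small. Repeated integration by parts in $\tau$ gives
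$$
|k(x,x')|\le C\omega^da^{-4j}.
$$
Integrating in $\xi$ first gives instead
$$
|k(x,x')|\le C\omega^d\sup_{|\tau|\le2}(1+\omega|\Delta_{\theta_0+\sigma\tau}|)^{-2j}\le C\omega^d(a/b)^{2j},
$$
because $|\Delta_{\theta_0+\sigma\tau}-\Delta_{\theta_0}|\le C\sigma|x-x'|$. The geometric mean of the two bounds is $C\omega^d(ab)^{-j}$.

Let $\pi$ be the orthogonal projection onto the kernel of $D_xg_{\theta_0}$ at the center of $Q$. By (R1), the map $x\mapsto(g_{\theta_0}(x),\pi x)$ is bi-Lipschitz on $Q$, with uniform constants. In these coordinates,
$$
\sup_{x\in Q}\int_Q|k(x,x')|\,dx'\le C\omega^d\cdot\omega^{-d}\cdot(\sigma\omega)^{-(D-d)} .
$$
Schur's test completes the proof. $\square$

**Smoothness.** The coordinates just used show that $\bar q\le C$, uniformly over $\theta\in\Theta$ and $P\in\mathcal P_B$. This proves part 1 for $\omega<\sqrt m$.

For larger $\omega$, the Fourier transform of $q_k$ is $\int e^{i\xi^\top g_{\hat\theta}}\nu_k\,dx$, with $\nu_k\le B$ as in Appendix A.1. Lemmas 6 and 7 and Plancherel's identity give the claim. Below we apply it with $\beta/3$ in place of $\beta$.

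**Estimation.** Given $\hat\theta$, the untruncated estimator has mean $W_\omega*q$. Its integrated variance is at most $\|W_\omega\|_2^2/n\le C\omega^d/n$. Our choice of $\omega$ gives
$$
\omega^d/n=(\sqrt m/\omega)^{2s}=\delta^2 .
$$
Truncation does not increase the error, and the support is bounded. Thus $\mathbb E_P[1_{\mathcal G'}\|\hat q-q\|_1^2]\le C\delta^2$. By (5), $\mathcal L(\hat r)\le2\|\hat q-q\|_1$. Markov's inequality proves part 2.

**Detection.** Let $\rho=q-\bar q\operatorname{sm}$. Since $\bar q$ is bounded and has bounded support,
$$
c\,\mathrm{ECE}_1(f_\theta)\le\|\rho\|_2\le C\,\mathrm{ECE}_2(f_\theta). \tag{7}
$$

Part 1 also holds for $\rho$. Indeed, choose a smooth compactly supported $\zeta$ that agrees with $\operatorname{sm}$ on the fixed ball of logits. The product $(W_{\omega/2}*\zeta)(W_{\omega/2}*\bar q)$ has frequencies of size at most $\omega$. Hence
$$
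\|\zeta\bar q-W_\omega*(\zeta\bar q)\|_2\le\|\zeta\|_\infty\|\bar q-W_{\omega/2}*\bar q\|_2+\|\zeta-W_{\omega/2}*\zeta\|_\infty\|\bar q\|_2,
$$
and the last term is $O(\omega^{-s})$.

Fix the parameter, and put $\mu=\|W_\omega*\rho\|_2$. Then $\mathbb ET=\mu^2$. Our choice of $\omega$ gives $\omega^{d/2}/n=(\sqrt m/\omega)^{2s}=\varepsilon^2$. By the variance formula for U-statistics and the bound on $\bar q$,
$$
\operatorname{Var}(T)\le C\Big(\frac{\mu^2}n+\frac{\omega^d}{n^2}\Big)\le C(\mu^2\varepsilon^2+\varepsilon^4).
$$

Under the null, (7) gives $\mu\le Cc_0\varepsilon$. Chebyshev's inequality then gives level $\alpha$ for large $C'$.

Outside a subset of $\mathcal G$ of probability $2\beta/3$, we have $\|\rho-W_\omega*\rho\|_2\le C\varepsilon$. On the remainder, $\mu\ge c\,\mathrm{ECE}_1(\hat f)-C\varepsilon$. If $\mathrm{ECE}_1(\hat f)$ exceeds a sufficiently large multiple of $\varepsilon$, Chebyshev's inequality bounds the conditional probability of $\phi=0$ by $\beta/3$. $\square$

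### A.4 Proof of Theorem 4

**Overview of the proof.** We place random signs on thin cells aligned with the level sets of $f_{\theta_0}$. The cells are just thick enough to survive the fitting error. Lemma 6 then limits what the trained parameter can reveal about the signs. We prove the bounds with $5\beta$ in place of $\beta$, which is sufficient.

*Step 1: The distributions.* By (R1), we can parametrize a small part of $\mathcal X$ analytically by $(u,v)\in[0,1]^d\times[0,1]^{2s}$, so that $g_{\theta_0}=t_0+\gamma u$ for some $\gamma>0$. Let $(u,v)$ be uniform, and put $G_\theta=(g_\theta-t_0)/\gamma$. Observing $G_\theta$ is equivalent to observing the prediction. Under $P_*$, let $\mathbb E[Y\mid X]=f_{\theta_0}(X)$.

Take positive integers $J$ and $H$, with $H$ divisible by four and $H\ge m^{1/4}$. Split $[1/4,3/4]^d\times[0,1]^{2s}$ into
$$
M=(H/2)^dJ^{2s}
$$
cells, with sides $1/H$ in $u$ and $1/J$ in $v$. Let $\varphi_j$ equal $\cos(2\pi Hu_1)$ on cell $j$ and zero elsewhere. For $\eta\in\{\pm1\}^M$, define $P_\eta$ by
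$$
\mathbb E[Y\mid X]=f_{\theta_0}(X)+a\sum_j\eta_j\varphi_j(X)\,(e_1-e_2),
$$
where $0<a\le\frac12\min_{x,k}[f_{\theta_0}(x)]_k$. All these distributions lie in $\mathcal P_B^+$ for a fixed $B$.

*Step 2: The trained parameter.* The population loss $L_*$ under $P_*$ has zero gradient at $\theta_0$. Its Hessian there is positive definite, by (R3) and analyticity. Choose $\Theta$ and $\kappa$ so that $\nabla^2L_*\succeq2\kappa I$ on $\Theta$.

On each period, the cosine is orthogonal to affine functions of $u_1$. By Taylor's theorem, the population loss under $P_\eta$ is therefore within $CH^{-2}\le C\sigma$ of $L_*$ in $C^2(\Theta)$. By (6), for large $m$, with probability at least $1-\beta$ the loss $\hat L$ is $\kappa$-strongly convex on $\Theta$ and $|\nabla\hat L(\theta_0)|\le C\sigma$. In that case $|\hat\theta-\theta_0|\le C_1\sigma$, and $\mathcal G$ holds.

Draw $\eta$ uniformly. Let $\mathbb Q$ be the law under which $\eta$ is uniform and $\theta$ is independent and uniform on the ball $\{|\theta-\theta_0|\le C_1\sigma\}$. By Lemma 6, there is an event $\mathcal G''\subset\mathcal G$ of probability at least $1-2\beta$ such that
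$$
\mathbb P\big((\eta,\hat\theta)\in\cdot\,,\ \mathcal G''\big)=h\cdot\mathbb Q,\qquad 0\le h\le C_2. \tag{8}
$$
The constants $C_1,C_2$ do not depend on $a,H,J$.

*Step 3: The perturbation survives fitting.* Set $H=4\lfloor c_1J\sqrt m\rfloor$ for a small constant $c_1$. For large $m$, we have $H\ge m^{1/4}$ and $M\ge c_1^dJ^Dm^{d/2}$.

Fix $|\theta-\theta_0|\le C_1\sigma$. Then $G_\theta$ is within $C\sigma$ of $u$ in $C^1$. For each $v$, the map $u\mapsto G_\theta(u,v)$ is injective, has Jacobian in $[1/2,2]$, and covers $[1/8,7/8]^d$. Its inverse $u(t,v)$ is $C\sigma$-Lipschitz in $v$. We choose $c_1$ so that $u(t,v)$ moves by at most $1/(100H)$ as $v$ ranges over one cell.

The image of the signed measure $\varphi_j\,du\,dv$ under $G_\theta$ has density
$$
w_j(t)=\int\varphi_j(u(t,v),v)\,|\det D_uG_\theta|^{-1}dv .
$$
These functions satisfy
$$
|w_j|\le2J^{-2s},\qquad \#\{j:w_j(t)\ne0\}\le2^dJ^{2s},\qquad c/M\le\|w_j\|_1\le1/M. \tag{9}
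$$
For the lower bound in (9), let $(u^j,v^j)$ be the center of cell $j$. If $|u(t,v^j)-u^j|_\infty\le1/(10H)$, then the cosine stays below $-1/2$ as $v$ ranges over the cell. Thus $|w_j|\ge J^{-2s}/4$ on a set of volume at least $cH^{-d}$.

Also, the density $\bar q$ of $G_\theta$ is at least $1/2$ on the support of each $w_j$. Its class components $q_k^*$ under $P_*$ are therefore bounded below there. Under $P_\eta$, the first two components become
$$
q_1^*+a\sum_j\eta_jw_j,\qquad q_2^*-a\sum_j\eta_jw_j .
$$

Let $I$ contain at least $M/2$ cells, fix $F\in L^1$, and put $\Lambda=\|F+\sum_{j\in I}\eta_jw_j\|_1$. Symmetry, Khintchine's inequality and (9) give
$$
\mathbb E_\eta\Lambda\ge c\int\Big(\sum_{j\in I}w_j^2\Big)^{1/2}\ge cJ^{-s}\sum_{j\in I}\|w_j\|_1\ge2c_2J^{-s}.
$$
Changing one sign changes $\Lambda$ by at most $2/M$. The Efron–Stein inequality gives $\operatorname{Var}\Lambda\le1/M$. Hence
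$$
\mathbb P_\eta(\Lambda<c_2J^{-s})\le CJ^{2s}/M\le CH^{-d}, \tag{10}
$$
which tends to zero as $m\to\infty$, uniformly in $J$.

*Step 4: Estimation.* Take $J=\lceil(2n\sigma^d/c_1^d)^{1/D}\rceil$. Then $M\ge2n$ and $J^{-s}\ge c(\delta\wedge1)$.

Draw $(\eta,\theta)$ from $\mathbb Q$ and the validation sample from $P_\eta$. Condition on $\theta$, the sample, and the signs of the visited cells. At least $M/2$ signs remain independent and uniform. The first coordinate of the loss gives
$$
\mathcal L(\hat r)\ge\Big\|q_1^*-\hat r_1\bar q+a\sum_j\eta_jw_j\Big\|_1,
$$
where $\hat r_1$ is viewed as a function of $t$. The right side has the form $a\Lambda$.

By (8) and (10), the probability of $\mathcal G''\cap\{\mathcal L(\hat r)<ac_2J^{-s}\}$ is at most $CC_2H^{-d}\le\beta$ for large $m$. This proves part 1 on average over $\eta$, and hence for some $\eta$.

*Step 5: Detection.* Take $J=\lceil(n\sigma^{d/2})^{2/(4s+d)}\rceil$, so that $J^{-s}\ge c(\varepsilon\wedge1)$. The first coordinate of $\mathrm{ECE}_1$ also has the form $a\Lambda$, with $I$ containing all cells. Thus $\mathrm{ECE}_1(\hat f)\ge ac_2J^{-s}$ on $\mathcal G''$, except with probability $\beta$.

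For $|\theta-\theta_0|\le C_1\sigma$, the error $\mathrm{ECE}_2(f_\theta)$ under $P_*$ is at most $\sup_x|f_\theta(x)-f_{\theta_0}(x)|\le c_0\sigma$, for a suitable $c_0$. Hence the test satisfies $\mathbb E_*\phi\le\alpha$ at each such $\theta$.

Fix $\theta$, and let $R_\eta$ be the likelihood ratio of $(Z_i,Y_i)_{i\le n}$ under $P_\eta$ and $P_*$. Then
$$
\mathbb E_*[R_\eta R_{\eta'}]=(1+a^2\eta^\top\Gamma\eta')^n,\qquad \Gamma_{jl}=\int w_jw_l\Big(\frac1{q_1^*}+\frac1{q_2^*}\Big).
$$
By (9), $|\Gamma_{jl}|\le CJ^{-2s}/M$ and $\sum_{j,l}|\Gamma_{jl}|\le C$. Consequently,
$$
n^2\|\Gamma\|_F^2\le Cn^2\sigma^dJ^{-(4s+d)}\le C .
$$

For independent uniform sign vectors and $|t|\le1/(2\|\Gamma\|_F)$, comparison with Gaussian vectors gives
$$
\mathbb Ee^{t\eta^\top\Gamma\eta'}\le\det(I-t^2\Gamma^2)^{-1/2}\le e^{1/4}.
$$
By convexity, $\mathbb E[e^{na^2|\eta^\top\Gamma\eta'|}-1]\le Ca^2$ for small $a$. Using (8), we obtain
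$$
\mathbb E_*\Big(\mathbb E_\eta\big[h(\eta,\theta)(R_\eta-1)\big]\Big)^2
\le C_2^2\,\mathbb E\big[e^{na^2|\eta^\top\Gamma\eta'|}-1\big]\le CC_2^2a^2 .
$$
Since $\mathbb E_{\mathbb Q}h\le1$, the Cauchy–Schwarz inequality yields
$$
\mathbb P(\mathcal G'',\ \phi=1)=\mathbb E_{\mathbb Q}\big[h\,\mathbb E_*(\phi R_\eta)\big]\le\alpha+CC_2a .
$$
Choose $a$ so that the last term is at most $\beta$. The event in part 2 then has probability at least $1-\alpha-4\beta$ on average over $\eta$, and hence for some $\eta$.

Finally, suppose the test has level $\alpha$ only at tolerance zero. Drawing labels from $f_\theta(X)$ makes $f_\theta$ perfectly calibrated. The chi-squared divergence of $P_*$ from this distribution is $O(\sigma^2)$. If $n\le cm$ with $c$ small, it follows that $\mathbb E_*\phi\le\alpha+\beta$. The same argument then applies. $\square$
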